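# Almost polynomial hardness of approximation for the inverse maximum perfect matching problem under the weighted sum-type Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse maximum perfect matching problem under the weighted sum-type Hamming distance asks for arcs of least total penalty whose profits can be changed, within given bounds, so that a prescribed perfect matching becomes maximum. It is known to be NP-hard. We show that, on networks with $n$ nodes, no polynomial-time algorithm approximates it within a constant unless P = NP, or within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms. Under the Exponential Time Hypothesis, even the ratio $n^{\delta/\log\log n}$ is impossible for some $\delta>0$. These results hold for maximum degree three, unit penalties, and profits and bounds in $\{0,1\}$, a case which is polynomially solvable on bipartite networks. We also give an $h$-approximation algorithm for instances in which every improving cycle has at most $h$ adjustable arcs. Under the Unique Games Conjecture, this ratio is optimal whenever $h$ is a power of two.

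**Keywords:** Inverse problem, Hamming distance, perfect matching, hardness of approximation

**AMS Subject classification:** 05C70, 68Q17, 90C27

## 1. Introduction

Let $G(V,A,\mathbf c)$ be an undirected network with $n$ nodes, $m$ arcs and a profit $c_e$ on each arc $e$, and let $M$ be a perfect matching of $G$. We may decrease $c_e$ by at most $l_e\ge0$ or increase it by at most $u_e\ge0$. Any change of $c_e$ incurs a penalty $w_e\ge0$. The inverse maximum perfect matching problem under the weighted sum-type Hamming distance is

$$
\begin{aligned}
z=\min\ &\sum_{e\in A:\ \hat c_e\ne c_e} w_e,\\
&M\text{ is a maximum perfect matching of }G(V,A,\hat{\mathbf c}),\\
&-l_e\le \hat c_e-c_e\le u_e\qquad\forall e\in A.
\end{aligned}\tag{1}
$$

Liu and Zhang [15] solved the corresponding problems under the $l_1$ and $l_\infty$ norms in polynomial time. Liu and Yao [14] studied both Hamming distances. For the bottleneck type, in which the sum in (1) is replaced by a maximum, they gave an $O(mn^3)$ algorithm. Tayyebi [17] improved this to $O(n^3\log n)$, and the bipartite case is treated in [6, 17]. For the sum type, Liu and Yao proved NP-hardness.

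Demange and Monnot [4] considered modified profits restricted to discrete sets. They obtained NP-hardness in general, and a polynomial algorithm for bipartite networks with profits in $\{0,1\}$. Frank and Murota [7] gave min-max formulas for integer modifications when the underlying polyhedron is box totally dual integral. This covers bipartite matchings, but not general ones.

These results leave open how well the problem (1) can be approximated. With large bounds, its bipartite case contains the feedback arc set problem, so it has no constant ratio under the Unique Games Conjecture [8]. We know of no stronger earlier lower bound. That argument says nothing about integer profits with bounds in $\{0,1\}$, where the bipartite case is exactly solvable.

In this article, we show that general networks are very hard even with such small data. Logarithms are to base 2.

**Theorem 1.** *Consider the problem (1) with profits in $\{0,1\}$, restricted to any one of the following classes:*

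- **(A)** *maximum degree three, unit penalties, and all bounds in $\{0,1\}$;*
- **(B)** *maximum degree three, penalties in $\{1,\dots,n\}$, and all bounds equal to a fixed $U\in[1,\infty]$;*
- **(C)** *unit penalties, and bounds which require only that $0\le\hat c_e\le1$.*

*Then no polynomial-time algorithm has approximation ratio*

1. *$O(1)$, unless $\mathrm P=\mathrm{NP}$;*
2. *$2^{\log^{1-\varepsilon}n}$, for any fixed $\varepsilon\in(0,1)$, unless every problem in NP can be solved in quasi-polynomial time;*
3. *$n^{\delta/\log\log n}$, for a suitable absolute constant $\delta>0$, unless the Exponential Time Hypothesis fails.*

*The same holds if $\hat{\mathbf c}$ must be integral and the objective is $\sum_e w_e|\hat c_e-c_e|$.*

Of the Exponential Time Hypothesis [9], we use only that 3-SAT with $v$ variables cannot be solved in $2^{o(v)}$ time. Class (C) with integral $\hat{\mathbf c}$ is the $\{0,1\}$ problem of Demange and Monnot on general networks.

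The proof shows that the problem can be substituted into itself so that optimal values multiply. Amplifying a gap by substitution is a classical idea, used for example by Karger, Motwani and Ramkumar [10] for longest paths. One level of our construction resembles the familiar encoding of vertex cover as a skew-symmetric cut problem (see [16] for such problems). The additional observation is that an alternating path cannot return through the matching arc by which it entered a subnetwork. A whole vertex cover instance can therefore act as a single arc which is traversable in both directions.

Section 2 presents the substitution. Section 3 proves Theorem 1 and applies it to three related problems. Section 4 gives an approximation algorithm and compares the problem (1) with its continuous relaxation. Section 5 concludes.

## 2. Links and their products

All paths and cycles are simple. A path or cycle is *alternating* if its arcs lie alternately inside and outside $M$. The *cost* of an alternating cycle $C$ is

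$$\mathbf c(C)=\sum_{e\in C\cap M}c_e-\sum_{e\in C\setminus M}c_e,$$

and $C$ is *improving* if its cost is negative. The symmetric difference of two perfect matchings consists of disjoint alternating cycles. This gives the standard optimality condition (cf. [3]).

**Lemma 1.** *A perfect matching is maximum if and only if it has no improving cycle.*

**Definition 1.** A *link* $L$ consists of a graph, a perfect matching of it, two nodes $s,t$ of degree one, and a set of non-matching arcs called *free* arcs. A *route* is an alternating path from $s$ to $t$. A *cut* is a set of free arcs which meets every route. We write $\tau(L)$ for the least size of a cut.

Since $s$ and $t$ have degree one, every route begins and ends with a matching arc. The basic link $L^0$ is a path of three arcs whose outer arcs form the matching and whose middle arc is free. Clearly $\tau(L^0)=1$.

Let $H$ be a simple graph with nodes $1,\dots,p$ and at least one arc. Denote the least size of a vertex cover of $H$ by $\operatorname{vc}(H)$.

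**Definition 2.** The link $H[L]$ is obtained from disjoint copies $L_1,\dots,L_p$ of $L$, where $L_i$ has ends $s_i,t_i$, by adding

- four nodes $s,a,b,t$ and the matching arcs $(s,a)$ and $(b,t)$;
- the non-matching arcs $(a,s_i)$ and $(b,s_i)$ for every $i$;
- the non-matching arc $(t_i,t_j)$ for every arc $(i,j)$ of $H$.

Its ends are $s$ and $t$, and its free arcs are those of the copies.

**Lemma 2.** *The routes of $H[L]$ are exactly the paths*

$$s,\ a,\ \underbrace{s_i,\dots,t_i}_{\text{a route of }L_i},\ \underbrace{t_j,\dots,s_j}_{\text{a reversed route of }L_j},\ b,\ t\tag{2}$$

*in which $i$ and $j$ are adjacent in $H$. Consequently,*

$$\tau(H[L])=\operatorname{vc}(H)\,\tau(L).$$

*Proof.* Every path of the form (2) is simple and alternating.

Conversely, a route begins with $s,a,s_i$ for some $i$. It must then enter $L_i$ along the matching arc at $s_i$. Only $s_i$ and $t_i$ have neighbours outside $L_i$, so it leaves the copy at $t_i$. It reaches $t_i$ along the matching arc, which is the only arc of $L_i$ at that node. The next arc is therefore $(t_i,t_j)$ for a neighbour $j$ of $i$.

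By the same argument, the route crosses $L_j$ and reaches $s_j$ along a matching arc. Its next node is $a$ or $b$, and $a$ has already been visited. Hence it ends with $b,t$.

Now let $X$ be a set of free arcs, and let $I$ be the set of indices $i$ for which $X$ contains a cut of $L_i$. The routes of $L_i$ and $L_j$ in (2) can be chosen independently. Thus some route avoids $X$ if and only if some arc of $H$ has neither end in $I$. In other words, $X$ is a cut if and only if $I$ is a vertex cover.

The copies are disjoint, so every cut has at least $\operatorname{vc}(H)\tau(L)$ arcs. Taking a least cut in each copy indexed by a least vertex cover attains this bound. □

Define $L^k=H[L^{k-1}]$ for $k\ge1$.

**Corollary 1.** *The link $L^k$ has $O(p^{k+1})$ arcs, of which $p^k$ are free. Every route contains exactly $2^k$ free arcs, and $\tau(L^k)=\operatorname{vc}(H)^k$.*

*Proof.* The number $m_k$ of arcs satisfies $m_0=3$ and $m_k\le p\,m_{k-1}+2+2p+\binom p2$. Since $p\ge2$, this gives $m_k=O(p^{k+1})$ with an absolute constant. The other statements follow by induction from Definition 2 and Lemma 2. □

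## 3. Hardness of the inverse problem

The *closure* of a link is obtained by adding a path $s,x,y,t$ through two new nodes and putting $(x,y)$ into the matching. We give $(x,y)$ profit 0 and every other arc profit 1.

An alternating cycle has equally many arcs inside and outside the matching. Its cost in the closure is therefore $-1$ if it contains $(x,y)$, and 0 otherwise. Hence the improving cycles are exactly the routes completed by the new path.

**Theorem 2.** *Given $H$ and $k\ge1$, one can construct in $p^{O(k)}$ time an instance of each of the classes (A), (B) and (C), with profits in $\{0,1\}$ and $O(p^{2k+1})$ nodes, such that*

$$z=\operatorname{vc}(H)^k.$$

*The optimum is attained by a vector $\hat{\mathbf c}\in\{0,1\}^A$. The instances of the classes (A) and (B) have only $O(p^{k+1})$ nodes.*

*Proof.* Start from the closure of $L^k$. Write $\tau=\operatorname{vc}(H)^k$ and $W=p^k$, so that $\tau<W$.

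If we lower the profits of a least cut from 1 to 0, no cycle cost decreases, and the cost of each improving cycle increases by at least 1. By Lemma 1, the matching becomes maximum. This solution remains feasible, with value $\tau$, in all three constructions below. It therefore suffices to prove $z\ge\tau$ in each case.

*Class (A).* We first reduce the degrees. Let $v$ have degree at least four. Add new nodes $v',v''$, a non-matching arc $(v,v')$ and a matching arc $(v',v'')$, both of profit 1 and neither of them free. Move the ends of two old non-matching arcs from $v$ to $v''$.

An alternating cycle which uses a moved arc must continue through $v'',v',v$ and then along the matching arc at $v$. Thus the alternating cycles before and after this operation correspond bijectively, with the same costs and the same free arcs. The degree of $v$ drops by one, and the new nodes have degrees two and three. After $O(p^{k+1})$ operations, the maximum degree is three.

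Give all arcs penalty 1. Put $l_e=u_e=1$ on the free arcs and $l_e=u_e=0$ elsewhere. A feasible solution changes an arc of every improving cycle, and it can change only free arcs. The changed arcs form a cut, so $z\ge\tau$.

*Class (B).* Use the same network, with all bounds equal to $U$. Give the free arcs penalty 1 and all other arcs penalty $W$. The free arcs are pairwise disjoint, so $W\le n$. A solution of value less than $W$ changes only free arcs, and these form a cut. Again $z\ge\tau$.

*Class (C).* Return to the closure of $L^k$. Replace each arc of $L^k$ which is neither free nor matching by $W$ internally disjoint paths of three arcs. All arcs of these paths have profit 1, and their middle arcs join the matching. Also replace the path $s,x,y,t$ by $W$ internally disjoint copies of itself. We call each such family of $W$ paths a *bundle*.

An alternating cycle uses exactly one non-matching arc at each of its nodes, so it uses at most one path of each bundle. The alternating cycles of the new network therefore arise from those of the closure by choosing paths in the bundles, and costs are preserved.

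Give all arcs penalty 1 and require $0\le\hat c_e\le1$. Consider a feasible solution with fewer than $W$ changes. Every bundle contains an unchanged path. Suppose that the changed free arcs miss some route. Complete this route to an alternating cycle which uses only unchanged paths of the bundles. The only arcs of the cycle which can have changed are matching arcs of profit 1, and their profits cannot have increased. The cycle still has cost at most $-1$, contrary to Lemma 1. Thus the changed free arcs form a cut, and $z\ge\tau$. □

For $\gamma>1$, the *$\gamma$-gap vertex cover problem* is to distinguish, given $H$ and $\kappa\ge1$, the case $\operatorname{vc}(H)\le\kappa$ from the case $\operatorname{vc}(H)\ge\gamma\kappa$. We use the following known results.

**Lemma 3.** *The $\gamma$-gap vertex cover problem is NP-hard for $\gamma\le1.36$ [5], and more generally for every $\gamma<\sqrt2$ [11]. Under the Unique Games Conjecture, it is NP-hard for every $\gamma<2$ [12].*

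*Proof of Theorem 1.* Let $(H,\kappa)$ be an instance of the gap problem with $\gamma=4/3$. We may assume that $p$ exceeds any fixed constant, since smaller instances can be solved directly. The network of Theorem 2 then has $p\le n\le p^{4k}$ nodes. Its optimal value is at most $\kappa^k$ in the first case and at least $(4/3)^k\kappa^k$ in the second.

Suppose that a polynomial-time algorithm has ratio $r(n)$, where $r$ is one of the three functions in the theorem. Each is nondecreasing for large $n$. Since $\log(4/3)>0.4$, the algorithm decides the gap problem in $p^{O(k)}$ time whenever

$$\log r(p^{4k})\le0.4\,k.\tag{3}$$

1. If $r$ is constant, then (3) holds for a constant $k$. Hence P = NP.

2. If $r(n)=2^{\log^{1-\varepsilon}n}$, take $k=\lceil(\log p)^{1/\varepsilon}\rceil$. Then $k^\varepsilon\ge\log p$, and
$$\log r(p^{4k})=(4k\log p)^{1-\varepsilon}\le4k(\log p)^{-\varepsilon}.$$
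So (3) holds for large $p$, and the running time $p^{O(k)}$ is quasi-polynomial.

3. By Lemma 3, there is a constant $\beta\ge1$ such that 3-SAT with $v$ variables reduces in polynomial time to the gap problem with $p\le v^\beta$. Put $\eta=1/(2\beta)$, $\delta=\eta/10$ and $k=\lceil p^\eta\rceil$. For $r(n)=n^{\delta/\log\log n}$ we obtain
$$\log r(p^{4k})=\frac{4\delta k\log p}{\log(4k\log p)}\le\frac{4\delta k}{\eta}=0.4\,k.$$
Thus 3-SAT is solved in $2^{O(\sqrt v\log v)}$ time, contrary to the Exponential Time Hypothesis.

Finally, for integral $\hat{\mathbf c}$, the weighted $l_1$ distance is at least the weighted Hamming distance. The two agree on the optimal vector of Theorem 2. The integer $l_1$ problem therefore has the same optimal values on these instances, and the same proof applies. □

### 3.1. Related problems

**Corollary 2.** *Statements 1–3 of Theorem 1, with their respective assumptions, also hold for each of the following problems.*

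- *(a) Given a graph and a matching, delete the fewest arcs outside the matching so that it has maximum cardinality.*
- *(b) Given a graph of maximum degree three with deletion penalties, find a set of arcs of least penalty which meets every perfect matching.*
- *(c) Given an undirected graph of maximum degree three with lengths in $\{-1,0,1\}$ and deletion penalties, find a set of arcs of least penalty which meets every negative cycle.*

*Proof.* It suffices to turn the networks of Theorem 2 into instances with optimal value $\tau=\operatorname{vc}(H)^k$. We use Berge's theorem [3] that a matching has maximum cardinality if and only if it has no augmenting path.

(a) Remove all copies of the arc $(x,y)$ from the network of class (C). The unmatched nodes are the copies of $x$, adjacent only to $s$, and the copies of $y$, adjacent only to $t$. An augmenting path thus joins a copy of $x$ to a copy of $y$ and follows a route. Fewer than $W$ deletions leave one member of each bundle intact. Such deletions destroy all augmenting paths if and only if they contain a cut.

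(b) Remove the arc $(x,y)$ from the network of class (B). A set of penalty less than $W$ consists of free arcs. After its deletion, a perfect matching exists if and only if an augmenting path joins $x$ to $y$. This happens if and only if the set is not a cut.

(c) In the network of class (B), give the matching arcs length $-1$, the arc $(s,x)$ length 0, and all other arcs length 1. Every cycle has at least as many non-matching arcs as matching arcs, with equality exactly when it is alternating. The negative cycles are therefore the alternating cycles through $(s,x)$. These are the improving cycles, so the optimal value is $\tau$. □

## 4. An approximation algorithm

In this section, the profits, penalties and finite bounds are arbitrary. Call an arc $e$ *adjustable* if either $e\in M$ and $u_e>0$, or $e\notin M$ and $l_e>0$. For a set $D$ of adjustable arcs, define

$$c^D_e=\begin{cases}c_e+u_e,& e\in D\cap M,\\ c_e-l_e,& e\in D\setminus M,\\ c_e,& e\notin D.\end{cases}$$

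These extreme modifications were used for the bottleneck problem in [17]. We combine them with the covering method of Bar-Yehuda and Even [2].

**Algorithm 1** to approximate the problem (1).

> **Input:** A network $G(V,A,\mathbf c)$, a perfect matching $M$, and vectors $\mathbf w,\mathbf l,\mathbf u$.
>
> **Output:** A feasible solution, if one exists.
>
> 1. Set $D=\emptyset$ and $\bar{\mathbf w}=\mathbf w$.
> 2. Find a maximum perfect matching $M^*$ for $\mathbf c^D$. If $M$ has the same profit, return $\mathbf c^D$.
> 3. Choose a cycle $C$ of $M\triangle M^*$ with $\mathbf c^D(C)<0$. Let $R$ be the set of adjustable arcs of $C$ outside $D$. If $R=\emptyset$, report infeasibility and stop.
> 4. Let $\theta=\min_{e\in R}\bar w_e$, and subtract $\theta$ from $\bar w_e$ for each $e\in R$. Add to $D$ an arc $e\in R$ with $\bar w_e=0$, and go to Step 2.

**Theorem 3.** *Suppose that every improving cycle of $G(V,A,\mathbf c)$ contains at most $h$ adjustable arcs, where $h\ge1$.*

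1. *Algorithm 1 runs in $O(mn^3)$ time. It either correctly reports infeasibility or returns a solution of value at most $hz$.*
2. *Let $h=2^k$ for a fixed $k\ge1$. Under the Unique Games Conjecture, every constant ratio less than $h$ is NP-hard to achieve, even in class (A) with profits in $\{0,1\}$. Without the conjecture, this holds for every constant ratio less than $\sqrt h$.*

*Proof.* Every iteration except the last enlarges $D$, and Step 2 takes $O(n^3)$ time [13]. This gives the running time.

Consider $C$ and $R$ in Step 3. Since $\mathbf c(C)\le\mathbf c^D(C)<0$, we have $|R|\le h$. Suppose that $\hat{\mathbf c}$ respects the bounds and changes no arc of $R$. Then $\hat c_e\le c^D_e$ on $C\cap M$ and $\hat c_e\ge c^D_e$ on $C\setminus M$, so $\hat{\mathbf c}(C)<0$. Hence every feasible solution changes an arc of $R$. In particular, a report of infeasibility is correct.

Let $R_i$ and $\theta_i$ be the values in iteration $i$. For every arc $e$ we have $\sum_{i:e\in R_i}\theta_i\le w_e$, with equality on the final set $D$. Summing over the arcs changed by an optimal solution gives $\sum_i\theta_i\le z$. Therefore

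$$\sum_{e\in D}w_e\le\sum_i|R_i|\,\theta_i\le hz.$$

For the second statement, use the instance of class (A) from Theorem 2. It has polynomial size because $k$ is fixed. By Corollary 1, each improving cycle has exactly $2^k$ adjustable arcs. An algorithm with ratio less than $\gamma^k$ solves the $\gamma$-gap vertex cover problem. Now apply Lemma 3 with $\gamma$ sufficiently close to $2$ or to $\sqrt2$. □

### 4.1. Comparison with the continuous relaxation

Let $z_1$ be the minimum of $\sum_e w_e|\hat c_e-c_e|$ over the feasible set of (1). If all bounds lie in $\{0,1\}$, then $z_1\le z$, and $z_1$ is the natural linear programming bound.

On bipartite networks with integer profits and such bounds, this relaxation is exact (cf. [1, 7]). Indeed, $M$ is maximum for $\hat{\mathbf c}$ if and only if there are node values $\pi_i$ with $\pi_i+\pi_j\ge\hat c_{ij}$ on all arcs and equality on $M$. Write $\hat{\mathbf c}-\mathbf c$ as a difference of two nonnegative vectors. The resulting linear program is totally unimodular, so it has an integral optimum, and $z_1=z$.

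On general networks the relaxation can be very weak. The next result needs no complexity assumption.

**Theorem 4.** *For each $k\ge1$, there are instances with unit penalties and bounds in $\{0,1\}$ of the following two kinds.*

1. *The profits lie in $\{0,1\}$, the maximum degree is three, $n=O(4^k)$, $z=3^k$ and $z_1\le2^k$. Thus $z/z_1=\Omega(n^{0.29})$.*
2. *The profits are integers, $n=O((k+1)^k)$, $z=2^k$ and $z_1<3$. Thus $z$ can be arbitrarily large while $z_1$ stays bounded.*

*Proof.* For the first statement, take the instance of class (A) with $H=K_4$. Then $z=3^k$. Every route has $2^k$ free arcs, so lowering each of the $4^k$ free arcs by $2^{-k}$ is feasible. Hence $z_1\le2^k$. The bound on the ratio follows from $\log_4(3/2)>0.29$.

For the second statement, we allow links to have integer lengths on their non-matching arcs. Unspecified lengths are zero. Put $q=k+1$. From copies $L_1,\dots,L_q$ of a link $L$, construct a link $T[L]$ with ends $s=a_0$ and $t$ by adding

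- matching arcs $(a_i,b_i)$ for $0\le i\le q$ and $(b,t)$, all on new nodes;
- chain arcs $(b_{i-1},s_i)$ and $(t_i,a_i)$ for $1\le i\le q$;
- jump arcs $(b_{j-1},b_q)$ of length $-j$ for $1\le j\le q$;
- exit arcs $(a_i,b)$ of length $i$ for $1\le i\le q$.

The free arcs are those of the copies.

If $L$ has no alternating cycle, neither has $T[L]$. Such a cycle would avoid $a_0$ and $t$, which have degree one, and hence also $b_0$ and $b$. It cannot lie inside one copy, so there is a least $i\ge1$ for which it contains $(a_i,b_i)$. It then contains $(t_i,a_i)$ and must leave $L_i$ through $b_{i-1}$, a contradiction.

A route of $T[L]$ starts along the chain. It cannot follow the chain all the way to $b_q$, because all jump arcs would then lead to visited nodes. So it jumps from some $b_{j-1}$ to $b_q$, follows the chain backwards, and takes an exit arc at some $a_i$. Since $b_{j-1}$ has been visited, $i\ge j$. Its length is $i-j$ plus the lengths of its routes in

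$$L_1,\dots,L_{j-1},\ L_{i+1},\dots,L_q.$$

Every such choice of $i$, $j$ and routes occurs.

Suppose that the shortest routes of $L$ have length zero. Then the same holds for $T[L]$, whose routes of length zero omit exactly one copy and follow routes of length zero in all the others. A set of free arcs meets all these routes if and only if it does so within at least two of the copies.

Apply $T$ to $L^0$ a total of $k$ times. The resulting link has $O(q^k)$ nodes and $q^k$ free arcs. Each route of length zero contains $(q-1)^k$ free arcs, and the least number of free arcs meeting all such routes is $2^k$.

Form the closure, subtract the lengths from the profits, and allow only the free arcs to change, by at most 1. Every alternating cycle is a completed route, and its cost is the length of that route minus 1. Thus $z=2^k$. Lowering every free arc by $(q-1)^{-k}$ is also feasible, so

$$z_1\le\Big(\frac q{q-1}\Big)^k=\Big(1+\frac1k\Big)^k<3.\qquad\square$$

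## 5. Conclusions

The two Hamming distances lead to very different inverse perfect matching problems. The bottleneck type needs only $O(\log n)$ matching computations [17]. Under the Exponential Time Hypothesis, the sum type cannot be approximated within $n^{\delta/\log\log n}$, even for data on which the bipartite problem is exactly solvable. In terms of the number $h$ of adjustable arcs on an improving cycle, the best polynomial-time ratio is exactly $h$ when $h$ is a power of two, assuming the Unique Games Conjecture and P ≠ NP.

We have not determined the best ratio in terms of $n$. Algorithm 1 guarantees only the ratio $n$, and we do not know whether $n^{o(1)}$ is attainable. Our reductions also need either restrictive bounds or unequal penalties. They do not cover unit penalties with unrestricted modifications.
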